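# A Short Proof of Nonconvex EF21 Convergence under Heterogeneous Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Anonymous (2026) gives an $\mathcal O(1/T)$ stationarity rate for EF21-SR, an error-feedback method whose compression quality may depend on the worker, the round, and the history. We reprove it under the same assumptions, for the same stepsizes, and with the same constants. The proof regards an entire run as one vector. Compression bounds the distance between the tracker sequence and the gradient sequence, smoothness bounds their inner product, and the theorem is the sum of these two inequalities. No Lyapunov function is constructed and no auxiliary parameter is tuned. The same two inequalities give convergence on a larger stepsize interval, which is sharp for homogeneous constants, and a short analysis of bidirectional compression.

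## 1 Introduction

Consider $n$ workers that cooperate through a server to solve

$$\min_{\mathbf x\in\mathbb R^d}\Big\{f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big\},\tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is known only to worker $i$. In EF21 (Richtárik et al., 2021), each worker keeps a tracker of its gradient and transmits compressed corrections to it. Anonymous (2026) makes the workers share a bit budget in every round. In the resulting method, EF21-SR, the contraction parameters are heterogeneous, time-varying, and possibly random. Their Theorem 3.1 establishes convergence in this generality and is the subject of this note.

Nonconvex analyses of EF21 follow a common pattern. Young's inequality gives an error recursion with a free parameter. A weighted error term is then added to the objective gap, and the parameter and weight are chosen so that the sum decreases. Richtárik et al. (2021) obtain in this way a rate involving the quadratic mean of the smoothness constants. Richtárik et al. (2024) reach the arithmetic mean by also weighting the workers. Anonymous (2026) replaces the worker weights with conditional Minkowski's inequality and keeps the rest of the pattern. That is the only earlier proof of the full theorem known to us.

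Estimates over a whole run are well established elsewhere. For SARAH, Nguyen et al. (2017, Lemma 1 and Theorem 1) sum the descent inequality and absorb the cumulative estimator error into the cumulative squared steps. The end of our proof is their argument in inner-product form. Closing a feedback loop with sequence norms is the small-gain method (Zames, 1966), used for gradient tracking by Xu et al. (2015) and Nedić et al. (2017). Our error measure, the mean of the unsquared worker errors, appears in the potential that Khirirat et al. (2024) use for normalized EF21.

Tight results are available under strong convexity. Berg Thomsen et al. (2025; 2026) identify optimal Lyapunov functions and stepsizes in that setting, and the first of these papers locates nonconvergent stepsizes numerically through cycles of length two. Their theorems do not cover nonconvex objectives.

### 1.1 Contributions

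First, we give a short proof of the full theorem. It keeps the two elementary worker-level estimates of Anonymous (2026), both rederived below, and applies them to the realized error over the whole run. This removes the conditional descent inequality, the Lyapunov function, the two conditions on its coefficients, the parameter optimization, and the limiting argument for lossless compression. Conditional expectation is used once.

Second, we show that the same two inequalities give an $\mathcal O(1/T)$ rate beyond the stepsize condition of the theorem. For homogeneous constants, the resulting interval cannot be enlarged.

Third, under exact initialization, we handle an additional server compressor with the triangle inequality alone. The corresponding proof in Anonymous (2026) uses two coupled recursions and a three-term Lyapunov function.

### 1.2 Organization

Section 2 recalls the iteration and introduces the trajectory norm. Section 3 contains the theorem, its complete proof, and two corollaries. Section 4 concludes. Appendix A compares the proof with earlier ones, and Appendix B proves the corollaries.

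## 2 The EF21-SR Iteration and Its Trajectory Norm

Starting from deterministic $\mathbf x_0$ and $\mathbf g_{-1}^1,\dots,\mathbf g_{-1}^n$, round $t\ge0$ computes

$$\begin{aligned}
\mathbf u_t^i&=\nabla f_i(\mathbf x_t)-\mathbf g_{t-1}^i, &\qquad \mathbf g_t^i&=\mathbf g_{t-1}^i+\mathcal C_t^i(\mathbf u_t^i),\\
\mathbf g_t&=\frac1n\sum_{i=1}^n\mathbf g_t^i, &\qquad \mathbf x_{t+1}&=\mathbf x_t-\eta\,\mathbf g_t.
\end{aligned}\tag{2}$$

The bit budget enters only through the compressors $\mathcal C_t^i$. The tracking error of a worker equals its compression error:

$$\mathbf e_t^i:=\mathbf g_t^i-\nabla f_i(\mathbf x_t)=\mathcal C_t^i(\mathbf u_t^i)-\mathbf u_t^i .$$

We denote the true gradient, the mean error, and the step length by

$$\mathbf h_t:=\nabla f(\mathbf x_t),\qquad D_t:=\frac1n\sum_{i=1}^n\|\mathbf e_t^i\|,\qquad \ell_t:=\|\mathbf x_{t+1}-\mathbf x_t\|.$$

By the triangle inequality, $\|\mathbf g_t-\mathbf h_t\|\le D_t$.

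A symbol without a time index denotes the whole sequence. For sequences of square-integrable random vectors or scalars, define the trajectory inner product and norm

$$\langle\mathbf v,\mathbf w\rangle_T:=\sum_{t=0}^{T-1}\mathbb E\langle\mathbf v_t,\mathbf w_t\rangle,\qquad \|\mathbf v\|_T^2:=\langle\mathbf v,\mathbf v\rangle_T .$$

## 3 Theoretical Convergence Results

Let $f^*:=\inf f>-\infty$ and $\Delta_0:=f(\mathbf x_0)-f^*$. The assumptions are those of Anonymous (2026).

**(A1)** *Smoothness.* Each $\nabla f_i$ is $L_i$-Lipschitz, and $\nabla f$ is $L$-Lipschitz.

**(A2)** *Contractive compression.* Let $\mathcal G_t$ be the $\sigma$-field of the history up to and including the round-$t$ allocation, so that $\mathbf u_t^i$ is $\mathcal G_t$-measurable. There are $\mathcal G_t$-measurable $\delta_t^i\in[0,1]$ with

$$\mathbb E\big[\|\mathbf e_t^i\|^2\,\big|\,\mathcal G_t\big]\le(1-\delta_t^i)\|\mathbf u_t^i\|^2 .$$

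The compressors may be biased and mutually dependent. All trajectory norms below are finite, by induction: if $\mathbf x_t$ and the $\mathbf g_{t-1}^i$ are square integrable, then so are $\mathbf u_t^i$ by (A1), $\mathbf e_t^i$ by (A2), and hence $\mathbf g_t^i$ and $\mathbf x_{t+1}$.

With $a_t^i:=\sqrt{1-\delta_t^i}$, the quantities appearing in the theorem are

$$E_t:=\frac1n\sum_{i=1}^n a_t^i\|\mathbf u_t^i\|,\qquad
q:=\sup_{t\ge1}\operatorname{ess\,sup}\max_i a_t^i,\qquad
K:=\frac1{1-q}\sup_{t\ge1}\operatorname{ess\,sup}\frac1n\sum_{i=1}^nL_ia_t^i.\tag{3}$$

**Theorem 3.1** (Smooth nonconvex convergence; Anonymous, 2026, Theorem 3.1). *Assume (A1), (A2), and $q<1$. If $\eta>0$ satisfies*

$$\eta L+\eta^2K^2\le1,\tag{4}$$

*then for all $T\ge1$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta_0}{\eta T}+\frac{\mathbb E[E_0^2]}{(1-q)T}.\tag{5}$$

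Condition (4) is their condition (15), namely $\eta^{-1}(\eta^{-1}-L)\ge K^2$. The right side of (5) is their bound (16) with $c=\eta/(2(1-q))$ substituted.

*Proof.* **Step 1: Distance.** Conditional Cauchy–Schwarz and (A2) give $\mathbb E[\|\mathbf e_t^i\|\|\mathbf e_t^j\|\mid\mathcal G_t]\le a_t^ia_t^j\|\mathbf u_t^i\|\|\mathbf u_t^j\|$. Averaging over $i,j$ and taking expectations,

$$\mathbb E[D_t^2]\le\mathbb E[E_t^2].\tag{6}$$

Since $\mathbf u_{t+1}^i=\nabla f_i(\mathbf x_{t+1})-\nabla f_i(\mathbf x_t)-\mathbf e_t^i$, (A1) and (3) give, almost surely,

$$E_{t+1}\le\frac1n\sum_{i=1}^na_{t+1}^i\big(\|\mathbf e_t^i\|+L_i\ell_t\big)\le qD_t+(1-q)K\ell_t.\tag{7}$$

Sum (6) over $t<T$, apply (7) to every term but the first, and use convexity of the squared norm:

$$\begin{aligned}
\|D\|_T^2&\le\mathbb E[E_0^2]+\|qD+(1-q)K\ell\|_T^2\\
&\le\mathbb E[E_0^2]+q\|D\|_T^2+(1-q)K^2\|\ell\|_T^2.
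\end{aligned}\tag{8}$$

Solving for $\|D\|_T^2$ and using $\|\mathbf g_t-\mathbf h_t\|\le D_t$ yields

$$\|\mathbf g-\mathbf h\|_T^2\le\frac{\mathbb E[E_0^2]}{1-q}+K^2\|\ell\|_T^2.\tag{9}$$

**Step 2: Inner product.** Smoothness gives $f(\mathbf x_{t+1})\le f(\mathbf x_t)-\eta\langle\mathbf g_t,\mathbf h_t\rangle+\frac{L\eta^2}2\|\mathbf g_t\|^2$. Sum over $t<T$, use $f(\mathbf x_T)\ge f^*$, and take expectations:

$$2\langle\mathbf g,\mathbf h\rangle_T\le\frac{2\Delta_0}\eta+\eta L\|\mathbf g\|_T^2.\tag{10}$$

Now add (9) and (10), with $\ell_t=\eta\|\mathbf g_t\|$. The inner products cancel, leaving

$$\|\mathbf h\|_T^2+\big(1-\eta L-\eta^2K^2\big)\|\mathbf g\|_T^2\le\frac{2\Delta_0}\eta+\frac{\mathbb E[E_0^2]}{1-q}.$$

The second term on the left is nonnegative by (4). Dividing by $T$ proves (5). $\square$

The proof uses no property of $\mathcal G_t$ beyond the inequality in (A2), so it covers random participation as well. Suppose that, given the past, each worker is active with probability $p>0$ and then has contraction $\delta>0$, and otherwise sends zero. Conditioning before the draw gives (A2) with $\delta_t^i=p\delta$. This recovers Corollary 3.2 of Anonymous (2026) by the averaging used there.

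Inequalities (9) and (10) hold for every stepsize. Combining them differently extends the admissible range.

**Corollary 3.2** (Larger stepsizes). *Assume (A1), (A2), and $q<1$. If $\eta>0$ and $\gamma:=1-\eta(L/2+K)>0$, then for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac8T\left(\frac{\Delta_0}{\eta\gamma}+\frac{\mathbb E[E_0^2]}{(1-q)\gamma^2}\right).\tag{11}$$

*When $L_i=L>0$ and $a_t^i=q$ for all $i,t$, the condition $\gamma>0$ reads*

$$\eta<\eta^\star:=\frac2L\cdot\frac{1-q}{1+q}.$$

*For every $\eta\ge\eta^\star$, some instance satisfying the assumptions with these constants has a positive gradient norm that is constant in $t$.*

*Proof sketch.* Inequality (9) bounds $\langle\mathbf g,\mathbf h\rangle_T$ from below and (10) bounds it from above. Together they bound $\|\mathbf g\|_T$, and hence $\|\mathbf h\|_T$. The counterexample is a two-cycle on a scalar quadratic. Appendix B.1 gives the details. $\square$

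For $L>0$, this interval strictly contains that of Theorem 3.1, because (4) implies $\eta K\le\sqrt{1-\eta L}<1-\eta L/2$. The value $\eta^\star$ is the limit of the optimal stepsize of Berg Thomsen et al. (2026) as the strong convexity parameter tends to zero.

Step 1 never uses the rule that produces $\mathbf x_{t+1}$. It therefore also applies to EF21-BC (Fatkhullin et al., 2025), where the last update in (2) is replaced by

$$\widetilde{\mathbf g}_t=\widetilde{\mathbf g}_{t-1}+\mathcal C_t^s(\mathbf g_t-\widetilde{\mathbf g}_{t-1}),\qquad \mathbf x_{t+1}=\mathbf x_t-\eta\,\widetilde{\mathbf g}_t.\tag{12}$$

**Corollary 3.3** (Bidirectional compression). *Consider (12) under (A1), (A2), and $q<1$, with $\mathbf g_{-1}^i=\nabla f_i(\mathbf x_0)$ and $\widetilde{\mathbf g}_{-1}=\nabla f(\mathbf x_0)$. Suppose that, for some $q_s\in[0,1)$ and all $t\ge0$,*

$$\mathbb E\|\widetilde{\mathbf g}_t-\mathbf g_t\|^2\le q_s^2\,\mathbb E\|\mathbf g_t-\widetilde{\mathbf g}_{t-1}\|^2.\tag{13}$$

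*Set $K_s:=K+\frac{q_s}{1-q_s}(L+2K)$. If $\eta>0$ and $\eta L+\eta^2K_s^2\le1$, then for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta_0}{\eta T}.$$

*Proof sketch.* The triangle inequality for $\|\cdot\|_T$ transfers (9) from $(\mathbf g,K)$ to $(\widetilde{\mathbf g},K_s)$. Step 2 then applies to $\widetilde{\mathbf g}$. Appendix B.2 gives the details. $\square$

## 4 Conclusion and Future Directions

Convergence of EF21-SR follows from one bound on a distance and one bound on an inner product, both taken over the whole run. Apart from the initial error, compression enters only through $K$, which bounds the size of the tracking error relative to the size of the steps. We have not determined the exact stepsize threshold for general heterogeneous constants or for bidirectional compression, and the constant in (11) is not optimized.

## Reproducibility Statement

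This note has no computational component. Theorem 3.1 is proved in full in Section 3, and the corollaries are proved in Appendix B. No proof depends on a result from the cited papers.

## A Technical Comparison with Earlier EF21 Proofs

Table 1: Scope of the nonconvex analyses and the auxiliary quantities each must choose.

| Analysis | Contraction | Dependence on the $L_i$ | Auxiliary choices |
|---|---|---|---|
| Richtárik et al. (2021) | common, fixed | quadratic mean | Young parameter, Lyapunov weight |
| Richtárik et al. (2024) | common, fixed | arithmetic mean | worker weights, Young parameter, Lyapunov weight |
| Anonymous (2026) | heterogeneous, adaptive | $K$ in (3) | Young parameter, Lyapunov weight |
| This note | heterogeneous, adaptive | $K$ in (3) | none |

Our estimates (6) and (7) correspond to (60) and (58) in Anonymous (2026). The simplification lies in how they are used.

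The earlier proof propagates the certificate $E_t$, which controls the error only in conditional mean square. It therefore conditions the descent inequality and invokes conditional Minkowski's inequality in both the descent step and the recursion. We bound $D_t$, which controls the error on every sample path, so Step 2 involves neither conditioning nor compression.

The earlier proof also seeks a quantity that decreases in every round. This requires balancing errors at consecutive times, which is the purpose of its equations (62)–(66). Over the whole run, delaying a sequence cannot increase its norm. The same number $\|D\|_T^2$ thus appears on both sides of (8) and is simply subtracted.

The convexity step in (8) is equivalent to Young's inequality at its optimal parameter. Its weights are read directly from (7) and remain valid at $q=0$. The step is needed only to obtain the stated coefficient of $\mathbb E[E_0^2]$. When $E_0=0$, the triangle inequality already gives $\|D\|_T\le q\|D\|_T+(1-q)K\|\ell\|_T$.

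## B Convergence Proofs for the Corollaries

### B.1 Proof of Corollary 3.2

**Step 1: Upper bound.** Put $G:=\|\mathbf g\|_T$ and $\sigma:=(\mathbb E[E_0^2]/(1-q))^{1/2}$. By (9), $\|\mathbf g-\mathbf h\|_T\le\sigma+\eta KG$. Cauchy–Schwarz and (10) give

$$G^2-G(\sigma+\eta KG)\le\langle\mathbf g,\mathbf h\rangle_T\le\frac{\Delta_0}\eta+\frac{\eta L}2G^2 .$$

Thus $\gamma G^2\le\Delta_0/\eta+\sigma G$, which implies $G\le\sqrt{\Delta_0/(\eta\gamma)}+\sigma/\gamma$. Since $\eta K+\gamma\le1$,

$$\|\mathbf h\|_T\le(1+\eta K)G+\sigma\le2\sqrt{\frac{\Delta_0}{\eta\gamma}}+\frac{2\sigma}\gamma .$$

Squaring, using $(a+b)^2\le2a^2+2b^2$, and dividing by $T$ proves (11).

**Step 2: Sharpness.** For homogeneous constants, $K=qL/(1-q)$, so $L/2+K=1/\eta^\star$. Given $\eta\ge\eta^\star$, take $d=1$ and

$$f_i(x)=\frac\lambda2x^2,\qquad\lambda:=\frac{2(1-q)}{\eta(1+q)}\le L,\qquad\mathcal C_t^i(u)=(1+q)u .$$

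Then (A1) holds with $L_i=L$, and (A2) holds with $a_t^i=q$. Start from $x_0=\eta/2$ and $g_{-1}^i=-1$. The first round gives

$$u_0^i=\frac2{1+q},\qquad g_0^i=1,\qquad x_1=-\frac\eta2 .$$

The state has changed sign. Since the iteration is linear, it does so in every round, and $|f'(x_t)|=(1-q)/(1+q)$ for all $t$. $\square$

### B.2 Proof of Corollary 3.3

Square integrability follows by the induction in Section 3, using (13) for $\widetilde{\mathbf g}_t$. Write $\mathbf e:=\mathbf g-\mathbf h$ and $\mathbf e^s:=\widetilde{\mathbf g}-\mathbf g$. Exact initialization gives $E_0=0$, so (9) becomes $\|\mathbf e\|_T\le K\|\ell\|_T$.

The server input $\mathbf g_t-\widetilde{\mathbf g}_{t-1}$ vanishes almost surely at $t=0$. For $t\ge1$, it equals

$$(\mathbf h_t-\mathbf h_{t-1})+\mathbf e_t-\mathbf e_{t-1}-\mathbf e_{t-1}^s .$$

Hence (13), (A1), and the triangle inequality give

$$\|\mathbf e^s\|_T\le q_s\big((L+2K)\|\ell\|_T+\|\mathbf e^s\|_T\big).$$

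It follows that

$$\|\widetilde{\mathbf g}-\mathbf h\|_T\le\|\mathbf e\|_T+\|\mathbf e^s\|_T\le K_s\|\ell\|_T=\eta K_s\|\widetilde{\mathbf g}\|_T .$$

By (12), inequality (10) holds with $\widetilde{\mathbf g}$ in place of $\mathbf g$. Adding it to the square of the last bound yields

$$\|\mathbf h\|_T^2+(1-\eta L-\eta^2K_s^2)\|\widetilde{\mathbf g}\|_T^2\le\frac{2\Delta_0}\eta .$$

The second term is nonnegative by the stepsize condition, and dividing by $T$ proves the claim. $\square$
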